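# Fixed Point Clusters of Log-Concave Distributions: Uniqueness, Convergence and Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fixed Point Cluster is a set that coincides with the non-outliers of its own least squares fit. Its use in cluster analysis presupposes that a homogeneous population has only one such set, which was known for normal populations. In this paper it is shown that every log-concave distribution on $\mathbb R^d$ has exactly one Fixed Point Cluster if the tuning constant exceeds $d+2$, and none if it is below $d+2$. No symmetry is required. Uniqueness extends to linear regression with log-concave errors and arbitrary covariates. The fixed point algorithm converges from every start, and all large Fixed Point Clusters of a sample are consistent. As a consequence, the Minimum Covariance Determinant functional and the biweight S-functional are unique, and have no other stationary points, at every log-concave density without a flat top. The proof rests on a weighted Poincaré inequality on the ball.

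## 1 Introduction

A method of cluster analysis is only informative if it leaves a homogeneous population in one piece. Hennig (2000) defined Fixed Point Clusters (FPCs) by self-consistency. A model is fitted to a set of points, and all points whose squared standardized residual exceeds a constant $c$ are declared outliers. The set is an FPC if the remaining points are the ones with which one started. Several FPCs are read as evidence of several subpopulations.

This reading is supported by his Theorem 6.1: a linear regression with normal errors has exactly one FPC if $c>3$. But the method is intended for data that violate the usual model assumptions. If skewness or bounded support alone could produce a second FPC, then finding one would say little about clustering.

The question is treated here for the relation

$$y=\beta'x+u,\qquad y\in\mathbb R^d,\quad x\in\mathbb R^p\times\{1\}.$$

The case $d=1$ is that of Hennig (2000). The case $p=0$ gives the Mahalanobis FPCs of Hennig (2005), which are ellipsoids. A population is regarded as homogeneous if its density is log-concave. This is a standard nonparametric model for a single mixture component (Walther 2002). It contains the normal and logistic distributions, gamma and Dirichlet distributions with shape parameters of at least 1, and uniform distributions on convex bodies.

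Section 2 discusses earlier work and the idea of the proof. Definitions are given in Section 3. Section 4 contains the main result, Theorem 4.1, and its versions for regression. Convergence and consistency follow in Section 5. In Section 6 the result is used to solve the uniqueness problem for two standard high breakdown functionals at log-concave distributions. Section 7 concludes, and Section 8 contains the proofs.

The following notation is used. $Pg$ stands for $\int g\,dP$, $P_n$ is the empirical distribution of $n$ independent observations, and $1[E]$ is the indicator of $E$. $\|\cdot\|$ is the Euclidean norm, for matrices the Frobenius norm. $\mathbf I$ is the unit matrix and $\preceq$ the semidefinite order. $B_\rho$ is the open ball of radius $\rho$ around 0, and $B=B_1$. A log-concave distribution is one with a log-concave Lebesgue density, which is always chosen upper semicontinuous.

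## 2 Homogeneity, redescending estimators and uniqueness

An FPC solves the estimating equations of a redescending M-estimator with simultaneous scale. Such equations often have several solutions, and this is what makes them useful for clustering. Unimodality does not prevent it. The symmetric unimodal scale mixture of Example 6.6 in Hennig (2000) has three FPCs.

Robust statistics meets the same problem for S-functionals and for the Minimum Covariance Determinant (MCD). Their global optima are unique at unimodal elliptical distributions (Davies 1987; Butler, Davies and Jhun 1993). Tatsuoka and Tyler (2000) extended the result for S-functionals to broader classes of symmetric distributions. The general asymptotic theory takes uniqueness as an assumption (Lopuhaä 1989; Cator and Lopuhaä 2012). To my knowledge, no result for general skewed log-concave distributions has been available. Moreover, cluster analysis needs more than a unique optimum, since every stationary point counts as a cluster.

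The closest work belongs to convex geometry. FPCs are the stationary points of a criterion built from

$$\int K(e^Nz+b)f(z)\,dz,\qquad K(z)=(1-\|z\|^2)_+,$$

where $N$ is a symmetric matrix. For $b=0$ and *even* log-concave $f$, Cordero-Erausquelin and Rotem (2023) proved that such integrals are log-concave along lines $t\mapsto tN$. This extends the Gaussian (B)-theorem of Cordero-Erausquelin, Fradelizi and Maurey (2004), and it gives the essential inequality for centrally symmetric populations. Their proof uses a Poincaré inequality for odd functions. Without symmetry, the (B)-theorem is false (Nayar and Tkocz 2013).

The present proof uses the $L^2$-method of these two papers and replaces symmetry in two steps. First, for the kernels that occur in outlier rejection, the Poincaré inequality holds for all functions and all log-concave $f$. This is shown by the method of Payne and Weinberger (1960). Second, the terms that symmetry would cancel also vanish at a fixed point, because an FPC is centered at its own mean.

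Thus every stationary point is a strict local maximum, and a mountain pass argument leaves room for only one. This last step is familiar from one-dimensional quantization (Lamberton and Pagès 1996).

## 3 Fixed Point Clusters

### 3.1 Definition

Let $P$ be the distribution of $(x,y)$ and $G$ that of $x$. A parameter $\theta=(\beta,\Sigma)$ consists of a $(p+1)\times d$-matrix and a positive definite $d\times d$-matrix. Put

$$q_\theta(x,y):=\tfrac1c\,(y-\beta'x)'\Sigma^{-1}(y-\beta'x),\qquad E_\theta:=\{q_\theta\le1\}.$$

A weight function is a measurable $w$ with values in $[0,1]$ and $Pw>0$. Its least squares parameter $\theta(w)$ is given by

$$\beta(w):=(Pwxx')^{-1}Pwxy',\qquad \Sigma(w):=\frac{Pw\,(y-\beta(w)'x)(y-\beta(w)'x)'}{Pw},$$

provided that these exist and $\Sigma(w)$ is positive definite.

**Definition 3.1** *Let $T(\theta):=\theta(1[E_\theta])$. The set $E_\theta$ is called a* **Fixed Point Cluster** *of $P$ if $T(\theta)=\theta$. The FPCs of a dataset are those of $P_n$. The* **fixed point algorithm** *(FPA) is the iteration of $T$.*

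For $d=1$ this is Definition 3.3 of Hennig (2000), restricted to positive variance.

### 3.2 A criterion for the fixed point algorithm

Call $P$ *regular* if the following conditions hold:

- $P$ has finite second moments, and $G\{a'x=0\}=0$ for all $a\ne0$.
- Given $x$, the response $y$ has a Lebesgue density.
- There is a constant $C$ such that, with $\lambda_i$ the eigenvalues of $\Sigma$,

$$P(E_\theta)\le C\prod_{i=1}^d\min(1,\sqrt{\lambda_i})\quad\text{for all }\theta.\tag{3.1}$$

For $c>d$ define

$$\gamma:=\frac2{c-d},\qquad m(\theta):=P(1-q_\theta)_+,\qquad J(\theta):=\log m(\theta)-\frac\gamma2\log\det\Sigma$$

on $\Theta:=\{m>0\}$. Note that $c>d+2$ means $\gamma<1$. The function $J$ plays the role of the statistic by which Hennig (2000, Section 11.1) proves that the FPA terminates.

**Lemma 3.2 (Criterion)** *Let $P$ be regular and $c>d+2$.*

*(a) $\Theta$ is open and connected, $J$ is continuously differentiable, and all sets $\{J\ge s\}$ are compact.*

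*(b) $T:\Theta\to\Theta$ is continuous. Its fixed points are the stationary points of $J$, and $J(T(\theta))>J(\theta)$ at all other points.*

*(c) For every weight function $w$,*

$$J(\theta(w))\ge\log\Big(1-\frac dc\Big)+\frac\gamma2\log\frac{(Pw)^{c-d}}{\det\Sigma(w)},$$

*with equality iff $w=1[E_{\theta(w)}]$ $P$-a.s.*

In particular, a regular $P$ has at least one FPC, given by a maximizer of $J$.

## 4 Fixed Point Clusters of log-concave distributions

### 4.1 Location and scatter

In this subsection $p=0$, so that $P$ is a distribution on $\mathbb R^d$.

**Theorem 4.1 (Homogeneous populations)** *Let $P$ have a log-concave density $f$.*

*(a) If $c>d+2$, then $P$ has exactly one FPC. Up to $P$-null sets, its indicator is the only weight function that maximizes*

$$\frac{(Pw)^{c-d}}{\det\Sigma(w)}.\tag{4.1}$$

*(b) If $c=d+2$, the FPCs are the ellipsoids on whose interior $f$ is a positive constant.*

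*(c) If $c<d+2$, there is no FPC.*

For $d=1$, the bound $c>3$ from the normal case is therefore the correct bound for the whole log-concave class.

The main work lies in the next lemma. It is stated for a family of kernels, which is needed in Section 6. For $j\ge1$ let

$$K(z):=(1-\|z\|^2)_+^j,\qquad \omega(z):=2j(1-\|z\|^2)^{j-1}1[z\in B],$$

so that $\nabla K=-\omega z$. For $j>1$, let $\tau$ be the measure on $B$ with density $4j(j-1)(1-\|z\|^2)^{j-2}$. For $j=1$, let $\tau$ be twice the surface measure of the unit sphere. FPCs correspond to $j=1$.

**Lemma 4.2 (Second variation)** *Let $j\ge1$ be an integer. Let $f$ be a log-concave density with $m:=\int Kf>0$ and*

$$\int z\,\omega f=0.\tag{4.2}$$

*Put $M:=m^{-1}\int zz'\omega f$. For symmetric $N$ and $b\in\mathbb R^d$, let $X(z):=Nz+b$ and*

$$H(N,b):=\int(\|X\|^2+\|Nz\|^2)\,\omega f-\int(X'z)^2f\,d\tau+\frac1m\Big(\int X'z\;\omega f\Big)^2 .$$

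*(a) $M\preceq\mathbf I$. If $M=\mathbf I$, then $f$ is constant on $B$.*

*(b) As $(N,b)\to0$,*

$$\log\int K(e^Nz+b)f(z)\,dz\le\log m-\operatorname{tr}(NM)-\frac{H(N,b)}{2m}+o(\|N\|^2+\|b\|^2).$$

*(c) $H\ge0$. If $H(N,b)=0$, then $\operatorname{tr}\,N(\mathbf I-M)N=0$. If $H(0,b)=0$, then $b'(\mathbf I-M)b=0$. In particular, $H$ is positive definite whenever $\mathbf I-M$ is.*

At the FPC of a univariate normal distribution, $H(1,0)>0$ is condition (6.4) of Hennig (2000). That condition was checked there numerically for particular values of $c$. By the lemma it holds for all $c>3$.

Whether a set is an FPC depends only on the distribution inside it. Theorem 4.1 therefore gives information about arbitrary distributions.

**Corollary 4.3 (Two clusters imply heterogeneity)** *Let $P$ be any distribution on $\mathbb R^d$, and let $c>d+2$. A convex set $U$ for which $P(\cdot\mid U)$ is log-concave contains at most one FPC of $P$. In particular, $P$ is never log-concave on the convex hull of two distinct FPCs.*

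### 4.2 Linear regression

**Theorem 4.4 (Homogeneous regression)** *Let $y=\beta_0'x+u$, where $u$ is log-concave and independent of $x$. Assume that $Gxx'$ exists and is invertible, and let $c>d+2$. Then $P$ has exactly one FPC, namely $\{y-\beta_0'x\in E\}$, where $E$ is the FPC of the distribution of $u$.*

For $d=1$, the assumptions on $G$ are those of Hennig (2000). The errors may be skewed or bounded.

One may also drop the linear model and ask only that the point cloud as a whole be homogeneous. Write $x=(\xi',1)'$. In the next theorem, the conditional mean of $y$ may be nonlinear in $\xi$, and its conditional variance may vary.

**Theorem 4.5 (No linear model)** *Let $d=1$, $p\ge1$, and let $(\xi,y)$ be log-concave on $\mathbb R^{p+1}$. Then $P$ has exactly one FPC in each of the following cases:*

*(a) $P$ is symmetric about a point and $c>3$;*

*(b) $c\ge c_0$, where $c_0$ is an absolute constant, independent of $P$ and $p$.*

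In contrast to Theorem 4.1, symmetry does affect the threshold here.

**Example 4.6** Let $(\xi,y)$ have density $\frac12e^{-y}1[|\xi|\le y]$. This is the distribution of the difference and the sum of two independent standard exponentials. With $t=2.9$ and $I_k:=\int_0^ty^ke^{-y}dy$,

$$I_1\approx0.78541,\qquad I_2\approx1.10807,\qquad I_3\approx1.98226.$$

On $\{y\le t\}$ the least squares line is horizontal, with height $\mu=I_2/I_1\approx1.4108$. The residual variance is $\sigma^2=I_3/I_1-\mu^2\approx0.5334$. Since $h:=t-\mu\approx1.4892>\mu$, the strip $\{|y-\mu|\le h\}$ is an FPC for $c=h^2/\sigma^2\approx4.157$.

The second derivative of $m$ with respect to the slope at this strip is

$$\frac2{3h^2}\,(ht^3e^{-t}-I_3)>0,$$

because $ht^3e^{-t}\approx1.9984$. So the strip does not maximize $J$, and a maximizer gives a second FPC. Hence $c_0>4.15$.

## 5 Convergence and consistency

The consistency theorem of Hennig (2000) is local and assumes that $T$ contracts near the fixed point. For homogeneous populations, neither restriction is needed.

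**Theorem 5.1 (Global convergence and consistency)** *Assume the situation of Theorem 4.1(a), of Theorem 4.5, or of Theorem 4.4 with $G\{a'x=0\}=0$ for all $a\neq0$. Let $\theta^*$ be the parameter of the FPC.*

*(a) $T^k(\theta)\to\theta^*$ for every $\theta$ with $P(E_\theta)>0$.*

*(b) For all $\delta,\epsilon\in(0,1)$ there is a $k_0$ such that the following holds almost surely for all large $n$. Started from any subset of at least $\delta n$ data points, the FPA ends in an FPC of the dataset, and all its iterates after step $k_0$ lie within $\epsilon$ of $\theta^*$. In particular, the parameter of every FPC with at least $\delta n$ points lies within $\epsilon$ of $\theta^*$.*

For $p=0$, part (b) applies as well to a log-concave component of a contamination model, however small its positive weight. Suppose that the contamination has no mass in a neighborhood of the component's FPC. Then the large FPCs of the observations from the component are eventually FPCs of the whole dataset.

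## 6 MCD- and S-functionals

Let $p=0$ and $0<\alpha<1$. The **MCD-functional** is $\theta(w)$, where $w$ minimizes $\det\Sigma(w)$ subject to $Pw\ge\alpha$. Its stationary points are the fixed points of the concentration step of Rousseeuw and Van Driessen (1999). These are the ellipsoids of mass $\alpha$ that are Mahalanobis balls for their own mean and covariance matrix. In other words, they are FPCs for some value of $c$.

The **S-functional** with kernel $K$ minimizes $\det\Sigma$ subject to

$$PK\big(\Sigma^{-1/2}(y-\mu)\big)\ge\alpha.$$

Here $j=1$ gives the skipped Huber loss and $j=3$ gives Tukey's biweight. The usual tuning constant only rescales $\Sigma$. A stationary point satisfies the constraint with equality and solves the estimating equations

$$P\,\omega(z)z=0,\qquad P\,\omega(z)zz'\ \text{is a multiple of }\mathbf I,\qquad z=\Sigma^{-1/2}(y-\mu).$$

Let $\alpha_0$ be the supremum of $P(E)$ over all ellipsoids on whose interior $f$ is constant, with $\alpha_0=0$ if there are none. For log-concave $f$, one has $\alpha_0=0$ unless $f$ attains its maximum on a set with interior points.

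**Theorem 6.1 (Uniqueness of high breakdown functionals)** *Let $P$ be log-concave on $\mathbb R^d$ and $\alpha_0<\alpha<1$. Then the MCD problem has exactly one stationary point, and this is its unique solution. The same holds for the S-functional for every integer $j\ge1$.*

For the MCD, the bound $\alpha_0$ cannot be lowered. If $\alpha<\alpha_0$, infinitely many ellipsoids of mass $\alpha$ fit into the flat top of $f$, and all of them are stationary.

## 7 Conclusion

The one-cluster property of Fixed Point Clustering depends on log-concavity and not on normality. For location and scatter it holds in every dimension as soon as $c>d+2$, and the same is true for regression with log-concave errors. Two distinct Mahalanobis FPCs of a distribution always reveal a departure from log-concavity. The same inequality shows that the MCD and the biweight S-functional are well defined at log-concave distributions without a flat top, skewed or not.

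One case is not settled sharply. For skewed log-concave distributions that follow no linear model, I have not determined the constant $c_0$ of Theorem 4.5. It remains open whether the customary value $c=6.635$ suffices there.

## 8 Proofs

### 8.1 Some known results

**(F1) Log-concave densities.** Marginals and convolutions of log-concave functions are log-concave (Prékopa 1973). A log-concave density is continuous in the interior of its support and satisfies $f(z)\le Ce^{-\|z\|/C}$. For mean 0 and covariance $\mathbf I$, the constant $C$ depends only on the dimension (see Kim and Samworth 2016).

If $f(0)>0$, log-concavity and upper semicontinuity give $f(rz)\to f(z)$ as $r\uparrow1$. The convolutions of $f$ with normal densities of vanishing variance are smooth, positive, log-concave and bounded by $\sup f$. They converge to $f$ almost everywhere, and locally uniformly in the interior of its support.

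**(F2) Localization** (Kannan, Lovász and Simonovits 1995, Section 2). Let $g_1,g_2$ be continuous on a closed ball, with $\int g_1>0$ and $\int g_2=0$. Then the ball contains a segment, possibly a single point, carrying a log-concave probability measure under which $g_1$ has positive mean and $g_2$ has mean 0.

**(F3) Neumann problem and Reilly's formula** (see Kolesnikov and Milman 2017). Let $U$ and $g$ be smooth on a closed ball. Let $d\nu=e^{-U}dz$ there, and let $\bar g$ be the $\nu$-mean of $g$. There is a smooth $v$ with vanishing normal derivative such that $-\Delta v+\nabla U'\nabla v=g-\bar g$. Its gradient $Y$ satisfies

$$\int\nabla\varphi'Y\,d\nu=\int\varphi\,(g-\bar g)\,d\nu\quad\text{for all smooth }\varphi,\tag{8.1}$$

$$\int(g-\bar g)^2d\nu\ge\int\big(\|\nabla Y\|^2+Y'\nabla^2U\,Y\big)d\nu.\tag{8.2}$$

The boundary term omitted in (8.2) is nonnegative because the ball is convex.

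The distributions of Theorem 5.1 are regular. Only (3.1) needs an argument. For independent errors, (F1) bounds the error density by $\prod_iC'e^{-|u_i|/C'}$ in every orthonormal basis. Given $x$, the set $E_\theta$ lies in a box with sides $2\sqrt{c\lambda_i}$, which yields (3.1). If $d=1$ and $(\xi,y)$ is log-concave, then $y-\beta'x$ is log-concave, and its variance is bounded below uniformly in $\beta$. By (F1) its density is uniformly bounded.

### 8.2 Proof of Lemma 3.2

(a) The boundary of $E_\theta$ is a null set. By dominated convergence, $m$ is continuously differentiable and $T$ is continuous on $\Theta$.

The function $m$ does not decrease if $\Sigma$ is enlarged. For $\beta$ in a compact set, $m(\beta,t\mathbf I)>0$ if $t$ is large. Hence $\Theta$ is connected.

By (3.1),

$$J(\theta)\le\log C+\tfrac12\sum_i\big(\min(0,\log\lambda_i)-\gamma\log\lambda_i\big).$$

Since $0<\gamma<1$, the $\lambda_i$ are bounded away from 0 and $\infty$ on $\{J\ge s\}$. Therefore $m$ is bounded away from 0 there. If $\|\beta_n\|\to\infty$ with $\beta_n/\|\beta_n\|\to\tilde\beta$, then $\tilde\beta'x\ne0$ almost surely, and $m(\beta_n,\Sigma_n)\to0$ for bounded $\Sigma_n$. So $\beta$ is bounded on $\{J\ge s\}$ as well, and this set is compact.

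(b), (c) For a weight function $w$, let

$$J_w(\theta):=\log P\big[w(1-q_\theta)\big]-\tfrac\gamma2\log\det\Sigma,$$

with value $-\infty$ if the integral is not positive. Then $J_w\le J$, with equality at $\theta\in\Theta$ iff $w=1[E_\theta]$ almost surely.

For fixed $\Sigma$, the maximizer and only stationary point in $\beta$ is $\beta(w)$. At this $\beta$,

$$J_w=\log Pw+\log\Big(1-\tfrac1c\operatorname{tr}\Sigma^{-1}\Sigma(w)\Big)+\tfrac\gamma2\log\det\Sigma^{-1}.$$

This is strictly concave in $\Sigma^{-1}$, and its gradient vanishes at $\Sigma=\Sigma(w)$. Thus $\theta(w)$ is the unique maximizer and the only stationary point of $J_w$. Evaluating $J_w(\theta(w))$ gives (c).

For $w=1[E_\theta]$, the functions $J$ and $J_w$ have the same value and the same gradient at $\theta$. This gives (b).

### 8.3 Preparations for the proof of Lemma 4.2

Here $j\ge1$ may be any real number.

**Proposition 8.1 (Weighted Poincaré inequality)** *Let $0<\rho\le1$, and let $f$ be a log-concave density with positive mass in $B_\rho$. Let $h$ be smooth on the closure of $B_\rho$, and let $\bar h$ be its mean over $B_\rho$ with weight $\omega f$. Then*

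$$D(h):=\int_{B_\rho}\|\nabla h\|^2Kf-\int_{B_\rho}(h-\bar h)^2\omega f\ \ge\ 0.$$

**Proof:** By (F1) and dominated convergence, it suffices to treat $\rho<1$ and smooth positive $f$. Let $\bar h=0$, and suppose $D(h)<0$. Apply (F2) to

$$g_1=(h^2\omega-\|\nabla h\|^2K)f,\qquad g_2=h\omega f.$$

The resulting segment is not a point, because $g_2=0$ implies $g_1\le0$. In a suitable arc length coordinate $t\in[t_0,t_1]$ on the segment,

$$1-\|z\|^2=k(t):=L^2-t^2>0.$$

Also $|h'|\le\|\nabla h\|$, where primes denote derivatives in $t$ for the rest of this proof. To reach a contradiction, it suffices to show

$$2j\min_a\int(h-a)^2\pi\,dt\le\int k\,h'^2\pi\,dt,\qquad\pi:=k^{j-1}e^{-V},\tag{8.3}$$

for convex $V$. By smoothing, $V$ may be assumed smooth on $[t_0,t_1]$.

Subtract a constant from $h$ so that $\int h\pi=0$. Then $v(t):=\int_{t_0}^th\pi$ vanishes at both endpoints. Put $S:=\int h^2\pi=\int v'^2/\pi$. For any smooth $\eta$, integration by parts gives

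$$0\le\int\frac{(v'-\eta v)^2}{\pi}=S-\int\frac{v^2}\pi\Big[-\eta'+\eta\Big(\frac{\pi'}\pi-\eta\Big)\Big].$$

Choose $\eta=jk'/k-\vartheta V'$ with $\vartheta=j/(j+1)$. Since $k''=-2$,

$$-\eta'=\frac{2j}k+j\frac{k'^2}{k^2}+\vartheta V''.$$

Since $\vartheta=j(1-\vartheta)$, the mixed terms cancel in

$$\eta\Big(\frac{\pi'}\pi-\eta\Big)=\Big(j\frac{k'}k-\vartheta V'\Big)\Big(-\frac{k'}k-(1-\vartheta)V'\Big)=-j\frac{k'^2}{k^2}+\vartheta(1-\vartheta)V'^2.$$

The square bracket is therefore at least $2j/k$, so $\int v^2/(k\pi)\le S/(2j)$. Finally,

$$S=-\int h'v\le\Big(\int kh'^2\pi\Big)^{1/2}\Big(\frac S{2j}\Big)^{1/2},$$

which is (8.3).

### 8.4 Proof of Lemma 4.2

**Proof of (a):** Take $\rho=1$ and $h=b'z$ in Proposition 8.1. By (4.2), $D(h)=m\,b'(\mathbf I-M)b$. Hence $M\preceq\mathbf I$.

If $M=\mathbf I$, the nonnegative quadratic form $D$ vanishes at each coordinate $z_i$. Its bilinear form then vanishes at $(z_i,\varphi)$ for all smooth $\varphi$, that is,

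$$0=\int(K\partial_i\varphi-\omega z_i\varphi)f=\int\partial_i(K\varphi)\,f.$$

So the distributional gradient of $f$ vanishes in $B$.

**Proof of (b):** Let $\epsilon:=\|N\|+\|b\|$. Uniformly on bounded sets,

$$\delta(z):=\|e^Nz+b\|^2-\|z\|^2=2X'z+\|X\|^2+\|Nz\|^2+O(\epsilon^3).$$

It suffices to show

$$\int K(e^Nz+b)f\le m-\int X'z\,\omega f-\frac12\int(\|X\|^2+\|Nz\|^2)\omega f+\frac12\int(X'z)^2f\,d\tau+o(\epsilon^2).\tag{8.4}$$

Indeed, $\int X'z\,\omega f=m\operatorname{tr}(NM)$ by (4.2), and (b) follows by taking logarithms.

For $j\ge2$, (8.4) follows from Taylor's formula and dominated convergence. For $j=1$, write

$$(1-\|z\|^2-\delta)_+=K(z)-\delta\,1[z\in B]+R(z).$$

Here $R=|1-\|z\|^2-\delta|$ on the symmetric difference of $B$ and the perturbed ellipsoid, and $R=0$ elsewhere.

On the ray through a unit vector $e$, this symmetric difference is an interval with endpoint 1 and length $|X(e)'e|+O(\epsilon^2)$. On it, $R$ is linear up to $O(\epsilon^2)$, with values $2|X(e)'e|$ and 0 at the two ends. Hence

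$$\int R(re)\,r^{d-1}dr=(X(e)'e)^2+O(\epsilon^3).$$

By upper semicontinuity, $\sup_{|r-1|\le C\epsilon}f(re)$ decreases to $f(e)$ as $\epsilon\downarrow0$. Integration over $e$ gives $\int Rf\le\frac12\int(X'z)^2f\,d\tau+o(\epsilon^2)$, and (8.4) follows.

**Proof of (c):** The proof has three steps.

*Step 1: The smooth case.* Let $j>1$ be real, $\rho<1$, and $f=e^{-V}$ smooth, positive and log-concave. Condition (4.2) is not assumed in this step. All integrals, including those defining $m$ and $H$, are taken over $B_\rho$.

Put $W:=-\log K$, $d\nu:=Kf\,dz$ and $g:=X'\nabla W$. Direct calculation gives

$$K\nabla W=\omega z,\qquad K\nabla^2W\succeq\omega\mathbf I,\qquad K(\nabla^2W-\nabla W\nabla W')=-\nabla^2K=\omega\mathbf I-\frac{d\tau}{dz}\,zz'.$$

Consequently,

$$H(N,b)=\int X'\nabla^2W\,X\,d\nu-\int(g-\bar g)^2d\nu+\int\|Nz\|^2\omega f.$$

Take $Y$ from (F3) with $U=W+V$. By (8.1) with $\varphi=g$, by (8.2), and because $\nabla^2V\succeq0$,

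$$\int(g-\bar g)^2d\nu\le\int\big(2\nabla g'Y-\|\nabla Y\|^2-Y'\nabla^2W\,Y\big)d\nu.$$

Insert $\nabla g=\nabla^2W\,X+N\nabla W$ to obtain

$$H(N,b)\ge\int\big(\|\nabla Y\|^2+(Y-X)'\nabla^2W(Y-X)\big)d\nu+\int\big(\|Nz\|^2-2Y'Nz\big)\omega f.$$

Let $\bar Y$ be the mean of $Y$ with weight $\omega f$. Let $D(Y)\ge0$ be the sum of the quantities of Proposition 8.1 over the coordinates of $Y$. Use $K\nabla^2W\succeq\omega\mathbf I$ and

$$\|Y-\bar Y\|^2+\|Nz\|^2-2Y'Nz=\|Y-\bar Y-Nz\|^2-2\bar Y'Nz.$$

Dropping the square on the right gives

$$H(N,b)\ \ge\ D(Y)+\int\|Y-X\|^2\omega f-2\bar Y'N\int z\,\omega f.\tag{8.5}$$

*Step 2: Approximation.* Return to $f$ and $j$ of the lemma. Choose $j_n=j$ if $j>1$, and $j_n\downarrow1$ otherwise. Write $K_n,\omega_n,\tau_n$ for the corresponding objects.

By (4.2), the origin is an interior point of the support of $f$. So $f(re)\to f(e)$ as $r\uparrow1$, and polar coordinates show

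$$\int(X'z)^2f\,d\tau_n\to\int(X'z)^2f\,d\tau.$$

Each $\tau_n$ is finite and absolutely continuous. By (F1), one can therefore choose $\rho_n\uparrow1$ and smoothings $f_n\to f$ such that the left side of (8.5) for $(j_n,\rho_n,f_n)$ tends to $H(N,b)$. Let $Y_n$ be the corresponding vector fields. Integrals with index $n$ are taken over $B_{\rho_n}$. Put

$$D_n:=D(Y_n),\qquad R_n:=\int\|Y_n-X\|^2\omega_nf_n.$$

By the Cauchy–Schwarz inequality, $\|\bar Y_n\|\le C(1+R_n^{1/2})$. By (4.2), $\int z\,\omega_nf_n\to0$. Hence (8.5) becomes

$$H(N,b)+o(1)\ge D_n+(1-o(1))R_n.$$

This proves $H\ge0$.

*Step 3: Equality.* If $H(N,b)=0$, then $D_n\to0$ and $R_n\to0$. Together with (4.2), this gives

$$\int\|\nabla Y_n\|^2K_nf_n\to\int\|Nz\|^2\omega f=m\operatorname{tr}(NMN).$$

Let $O$ be open, with compact closure in the interior of $B\cap\{f>0\}$. On $O$, the weights $K_nf_n$ and $\omega_nf_n$ converge uniformly to functions bounded away from 0. So $Y_n\to X$ in $L^2(O)$, and the bounded sequence $\nabla Y_n$ converges weakly to $N$ in $L^2(O)$.

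Weak lower semicontinuity of the norm yields $\|N\|^2\int_OKf\le m\operatorname{tr}(NMN)$. Letting $O$ increase gives $\operatorname{tr}N(\mathbf I-M)N\le0$, and equality holds by (a).

If moreover $N=0$, take $\varphi=b'z$ in (8.1):

$$\int b'Y_n\,K_nf_n=\int(b'z)^2\omega_nf_n-\bar g_n\int b'z\,K_nf_n.$$

Here $\bar g_n\to0$ by (4.2). Since $K_n\le\omega_n$ and $R_n\to0$, the left side tends to $m\|b\|^2$. Thus $\|b\|^2=b'Mb$.

### 8.5 Proof of Theorem 4.1 and Corollary 4.3

The following is a version of the finite dimensional mountain pass theorem.

**Proposition 8.2** *Let $J$ be continuously differentiable on a connected open subset of a Euclidean space, with all sets $\{J\ge s\}$ compact. If every stationary point is a strict local maximum, then there is exactly one stationary point, the global maximizer.*

**Proof:** A global maximizer exists. Suppose that $\theta_1\ne\theta_2$ are stationary. Let $s^*$ be the supremum of all $s$ for which they lie in one component of $\{J\ge s\}$. It is finite. A decreasing intersection of compact connected sets is connected, so both points lie in one component $\Gamma$ of $\{J\ge s^*\}$.

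A stationary point at level $s^*$ is isolated in $\{J\ge s^*\}$, so it cannot belong to $\Gamma$. Hence $\Gamma$ is a connected manifold with boundary $\Gamma\cap\{J=s^*\}$, and $\theta_1,\theta_2$ lie in its interior. This interior is path connected. On a path in it from $\theta_1$ to $\theta_2$, the minimum of $J$ exceeds $s^*$, a contradiction.

**Proof of the theorem:** Take any FPC. After an affine transformation, which changes $J$ by a constant, it is the unit ball. The conditional mean on $B$ is then 0, and the conditional covariance matrix is $\mathbf I/c$. In particular $c>d$. With $j=1$, condition (4.2) holds, and

$$M=\frac{2/c}{1-d/c}\,\mathbf I=\gamma\,\mathbf I.$$

Lemma 4.2(a) gives $c\ge d+2$, with equality only if $f$ is constant on $B$. Conversely, the uniform distribution on $B$ has covariance matrix $\mathbf I/(d+2)$. This proves (b) and (c).

Let $c>d+2$. Parameterize the ellipsoids as $\{\|e^Nz+b\|\le1\}$. Up to a constant,

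$$J=\log\int K(e^Nz+b)f(z)\,dz+\gamma\operatorname{tr}N.$$

Since $M=\gamma\mathbf I$ with $\gamma<1$, Lemma 4.2(b) and (c) show that $J$ has a strict local maximum at $(N,b)=0$. By Lemma 3.2 and Proposition 8.2, there is exactly one FPC, and its parameter $\theta^*$ is the unique maximizer of $J$.

In Lemma 3.2(c), the right side is therefore at most $J(\theta^*)$. Equality holds iff $w=1[E_{\theta^*}]$ almost surely. This proves the statement about (4.1).

For the corollary, note that an FPC of $P$ contained in $U$ is an FPC of $P(\cdot\mid U)$.

### 8.6 Proof of Theorem 4.4

In this and the next subsection, $j=1$.

**Proposition 8.3** *Let $f$ be a log-concave density, and let $A$ be the convex set on which $\psi(\delta):=\int K(u-\delta)f(u)\,du$ is maximal. If the unit vector $b$ is parallel to a nondegenerate segment in $A$, then*

$$\psi(\delta)=2\int_{\|u-\delta\|\le1}\big(b'(u-\delta)\big)^2f(u)\,du\quad\text{for all }\delta\in A.\tag{8.6}$$

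**Proof:** Let $\delta$ lie in the relative interior of $A$. Then $\nabla\psi(\delta)=0$, so $f(\delta+\cdot)$ satisfies (4.2). Moreover, $\psi(\delta+tb)$ is constant for small $t$. Lemma 4.2(b) and (c) give $H(0,b)=0$ and hence $b'Mb=1$, which is (8.6). The identity extends to all of $A$ by continuity.

**Proof of the theorem:** By independence, the set given in the theorem is an FPC. Let $(\beta,\Sigma)$ be the parameter of any FPC. Transform $y$ linearly so that $c\Sigma=\mathbf I$. Let $f$ be the density of $u$, and put $\delta(x):=(\beta-\beta_0)'x$.

The normal equations read $G[x\,\nabla\psi(\delta(x))']=0$. Choose $\delta_0\in A$. Because of the intercept, $\delta_0-\delta(x)$ is linear in $x$, so

$$G\big[\nabla\psi(\delta(x))'(\delta_0-\delta(x))\big]=0.$$

The function $\psi$ is log-concave. Hence the integrand is positive where $0<\psi(\delta(x))<\max\psi$, and it vanishes elsewhere. For almost every $x$, therefore, either $\psi(\delta(x))=0$ or $\delta(x)\in A$.

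Suppose that $A$ has more than one point. Then (8.6) holds at $\delta(x)$ in both cases. Integrating over $x$ and dividing by the mass of the FPC gives $1-d/c=2/c$. This contradicts $c>d+2$.

So $A=\{\delta_0\}$, and $\delta(x)=\delta_0$ almost surely on the FPC. The matrix $Pxx'1[E_\theta]$ is invertible, so $\delta(x)=\delta_0$ for all $x$. Then $(\delta_0,\Sigma)$ defines an FPC of the distribution of $u$, and Theorem 4.1 applies.

### 8.7 Proof of Theorem 4.5

An FPC exists by Lemma 3.2. It remains to prove uniqueness.

**Proof of (a):** Let $z=(\xi',y)'$ be symmetric about 0. For an FPC, the residual $r:=(y-\beta'x)/\sqrt{c\Sigma}$ is log-concave and symmetric about its mean. The interval $[-1,1]$ is an FPC of its distribution, and so is its reflection about that mean. By Theorem 4.1 the two coincide, so the intercept vanishes.

Thus every FPC has the form $\{|v'z|\le1\}$, where $v$ has last coordinate $v_y>0$ and is a stationary point of

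$$m(v)\,v_y^\gamma,\qquad m(v):=PK(v'z)>0.$$

*Step 1: $1/m$ is convex.* This follows from the theorem of Busemann (1949) in the log-concave form of Ball (1988). The argument is repeated because the case of equality is needed.

Let $v_0,v_1$ be linearly independent, and let $g(r,w)$ be the density of $(v_0'z,(v_1-v_0)'z)$. The function $F(s,w):=\int K(r+s)g(r,w)\,dr$ is even and log-concave, and

$$m_t:=m\big(v_0+t(v_1-v_0)\big)=2\int_0^\infty F(tw,w)\,dw.$$

For $i=0,1$ and $a\in(0,1)$, define $w_i(a)$ by $2\int_0^{w_i(a)}F(iw,w)\,dw=a\,m_i$. With dots denoting derivatives in $a$, this gives $2F(iw_i,w_i)\dot w_i=m_i$. Put

$$\lambda:=\frac{w_0}{w_0+w_1},\qquad\bar w:=\frac{2w_0w_1}{w_0+w_1}.$$

Then $(\bar w/2,\bar w)=(1-\lambda)(0,w_0)+\lambda(w_1,w_1)$, and

$$\dot{\bar w}=2\big[(1-\lambda)^2\dot w_0+\lambda^2\dot w_1\big]\ge2\big((1-\lambda)\dot w_0\big)^{1-\lambda}(\lambda\dot w_1)^\lambda.$$

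Log-concavity of $F$ and the inequality between geometric and harmonic means yield

$$m_{1/2}\ge2\int_0^1F(\bar w/2,\bar w)\,\dot{\bar w}\,da\ge2\int_0^1\big((1-\lambda)m_0\big)^{1-\lambda}(\lambda m_1)^\lambda da\ge\frac2{1/m_0+1/m_1}.\tag{8.7}$$

By continuity, $1/m$ is convex.

*Step 2: Reduction to equality.* Let $v_0\ne v_1$ both define FPCs. Choose $\kappa>0$ such that the convex function $1/m(v)-\kappa v_y^\gamma$ vanishes at $v_0$. Its gradient vanishes there too, so it is nonnegative. Thus $v_0$ maximizes $m(v)v_y^\gamma$, and the same holds for $v_1$.

The convex function therefore vanishes on the segment from $v_0$ to $v_1$. Since $c>3$, the map $v_y\mapsto v_y^\gamma$ is strictly concave, so $v_y$ is constant on the segment. Hence $v_0$ and $v_1$ are linearly independent, and $m_0=m_{1/2}=m_1$.

*Step 3: Equality is impossible.* Equality in (8.7) forces $\lambda=\frac12$, hence $w_0=w_1=\bar w$. It follows that

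$$F(0,w)=F(w/2,w)=F(w,w)$$

for almost all $w>0$ with $F(0,w)>0$. For such $w$, the log-concave function $F(\cdot,w)$ is constant and maximal on $[0,w]$. Proposition 8.3, applied to the normalized section $g(\cdot,w)$, gives

$$\int_{-1}^1(1-r^2)g(r,w)\,dr=2\int_{-1}^1r^2g(r,w)\,dr.$$

This is trivial if $F(0,w)=0$, and it extends to negative $w$ by symmetry. Integration over $w$ gives $1-1/c=2/c$, which contradicts $c>3$.

**Proof of (b):** By Proposition 8.2, it suffices to show that every FPC is a strict local maximum of $J$. Let $r$ be its residual as in (a), and let $Q:=P(\cdot\mid|r|\le1)$. Then $Qrx=0$ and $Qr^2=1/c$.

Nearby parameters have residual $r+w$, where $w=ar+l$ and $l=b'x$. Up to a constant,

$$J=\log PK(r+w)+\gamma\log(1+a).$$

Let $S(w)$ be the sum of the integrals over $\xi$ of $w^2$ times the $Q$-density of $(r,\xi)$, taken at $r=1$ and at $r=-1$. Expand as in the proof of Lemma 4.2(b), on the lines where $\xi$ is fixed. The exponential bound in (F1) justifies the integration over $\xi$. The first order terms cancel, and the increment of $J$ is at most

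$$\frac c{c-1}\Big[S(w)-Ql^2-\frac{2a^2}{c-1}\Big]+o(a^2+\|b\|^2).$$

Write $l=b_0+b_1\zeta$, where $\zeta$ is an affine function of $\xi$ with $Q$-mean 0 and $Q$-variance 1. Under $Q$, the pair $(\sqrt c\,r,\zeta)$ is log-concave with mean 0 and covariance $\mathbf I$. By (F1) in dimension two, there is an absolute constant $C$ with

$$S(w)\le C\sqrt c\,e^{-\sqrt c/C}(a^2+b_0^2+b_1^2).$$

Since $Ql^2=b_0^2+b_1^2$, the square bracket is negative definite for all $c$ above an absolute constant.

### 8.8 Proof of Theorem 5.1

(a) Let $\mathcal K:=\{J\ge s\}$ with $s<J(\theta^*)$. By Lemma 3.2, $J\circ T-J$ is continuous, and it is positive except at $\theta^*$. So $T(\mathcal K)$ is a compact subset of $\{J>s\}$.

For $s<s_1<J(\theta^*)$, the increment $J\circ T-J$ is bounded away from 0 on $\{s\le J\le s_1\}$. Therefore $T^k(\mathcal K)\subset\{J>s_1\}$ for large $k$. These sets shrink to $\theta^*$ as $s_1\uparrow J(\theta^*)$. Hence $T^k\to\theta^*$ uniformly on $\mathcal K$, and (a) follows.

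(b) The sets $E_\theta$ and the slabs $\{|a'(x,y)|\le t\}$ form Vapnik–Chervonenkis classes. Their empirical moments of order at most 2 therefore converge uniformly, almost surely (van der Vaart and Wellner 1996, Chapters 2.4 and 2.6).

First consider the starting values. Since $P\{a'(x,y)=0\}=0$ for $a\neq0$, compactness gives a $t>0$ such that all slabs with $\|a\|=1$ have mass below $\delta/3$. For large $n$ they contain fewer than $\delta n/2$ points. So the second moment matrix of $(x,y)$ over any subset of at least $\delta n$ points has its eigenvalues in $[t^2/2,\,C/\delta]$.

The least squares parameter $\theta$ of such a subset therefore lies in a fixed compact set. It also satisfies $P_n(1-q_\theta)_+\ge\delta(1-d/c)$, so $m(\theta)$ is bounded away from 0 for large $n$. Hence all starting values lie in $\mathcal K$ for a suitable nonrandom $s$.

The empirical map $T_n$ converges to $T$ uniformly on $\mathcal K$. Thus $T_n(\mathcal K)\subset\mathcal K$ for large $n$, and $T_n^k\to T^k$ uniformly on $\mathcal K$ for each $k$. Choose $k_0$ such that $T^{k_0}(\mathcal K)$ lies within $\epsilon/2$ of $\theta^*$. For large $n$ and all $k\ge k_0$, the set $T_n^k(\mathcal K)\subset T_n^{k_0}(\mathcal K)$ lies within $\epsilon$ of $\theta^*$.

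Finally, the ascent argument of Section 8.2 applies to $P_n$ as well. There are finitely many data subsets, so the FPA reaches a fixed point.

### 8.9 Proof of Theorem 6.1

*MCD.* For a distribution with a density, a minimizing weight function exists, and it is almost surely the indicator of a stationary ellipsoid of mass $\alpha$ (Cator and Lopuhaä 2012, Section 3).

Let $E$ be any stationary ellipsoid of mass $\alpha$. It is an FPC for some $c$. Since $\alpha>\alpha_0$, Theorem 4.1(b) and (c) give $c>d+2$. By (4.1), every other weight function with $Pw\ge\alpha$ has a strictly larger covariance determinant. So $E$ is the unique solution, and there can be no second stationary ellipsoid.

*S-functional.* Let $m_j(\theta):=PK(\Sigma^{-1/2}(y-\mu))$. For $0<\gamma<1$, put

$$J_\gamma:=\log m_j-\tfrac\gamma2\log\det\Sigma.$$

The proof of Lemma 3.2(a) applies to $J_\gamma$. Its stationary points are those at which, in standardized coordinates, (4.2) holds and $M=\gamma\mathbf I$. As in Section 8.5, Lemma 4.2 and Proposition 8.2 show that there is exactly one, the unique maximizer of $J_\gamma$.

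The sets $\{m_j\ge\alpha,\ \det\Sigma\le C\}$ are closed subsets of superlevel sets of $J_{1/2}$. So the S-problem has a solution. It satisfies $m_j=\alpha$, and it is stationary by Lagrange's rule.

Conversely, let $\theta$ be any stationary point of the S-problem. In standardized coordinates, (4.2) holds and $M=\gamma\mathbf I$ for some $\gamma>0$. By Lemma 4.2(a), $\gamma\le1$. If $\gamma=1$, then $f$ is constant on an ellipsoid of mass at least $\alpha>\alpha_0$, which is impossible. Thus $\theta$ is the unique maximizer of $J_\gamma$, and every other parameter with $m_j\ge\alpha$ has a strictly larger determinant. This completes the proof.
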